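# Experimental Indistinguishability by Substitution

Claude

*Autonomous unpublished manuscript*

Eberhardt showed that, when unmeasured common causes are allowed, discovering the causal structure among *n* variables can require *n* experiments, some of which intervene on almost all the variables. I give a proof whose only calculation is the substitution of one linear equation into another. It involves no analysis of paths or conditioning sets. The same substitution also confirms his conjecture that, for any number of variables, the underdetermination can extend to the entire experimental distributions.

**1. Introduction.** A causal structure is a directed acyclic graph, some of whose vertices may be unobserved. The *causal Markov assumption* says that variables d-separated in the graph are conditionally independent, and *faithfulness* says that there are no other independence relations (Pearl 2000; Spirtes, Glymour, and Scheines 2000). An *experiment* randomizes some observed variables independently, which removes the arrows into them. I call the remaining observed variables *free*.

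Without unmeasured common causes, a logarithmic number of experiments identifies the structure among $n$ variables (Eberhardt, Glymour, and Scheines 2005). Eberhardt (2013, app. A) showed that once such causes are admitted, a search based on independence tests needs $n$ experiments in the worst case, with intervention sets of increasing size. His argument grants the experimenter the causal order except for the first two variables, spends two experiments on that pair, and then treats the edges $x_1\to x_k$ in turn. Addanki et al. (2020) use the same edges of a complete graph to obtain an $\Omega(n)$ bound for experiments fixed in advance. Xu and Zhang (2025) give related bounds for structures that may contain cycles.

The substance of such a bound is that an unsuitable experiment cannot detect a given edge by *any* test, on any variables and with any conditioning set. Eberhardt supports this by observing that conditioning on a free variable opens connections through the confounders. I keep his graphs and his plan of charging one experiment to each edge, but simplify the argument in two ways. A single substitution replaces the reasoning about connections and covers all tests at once. A choice of numbering replaces the background order and the separate treatment of the first two variables.

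**2. Underdetermination by Substitution.** Consider three variables with edges $x\to y$, $y\to z$, and $x\to z$, and equations

$$y=ax+e_y,\qquad z=by+cx+e_z,$$

where $a\neq0$ and the disturbances may be confounded. In an experiment on $x$ alone, both equations remain in force. Solving the first for $x$ and substituting in the second gives

$$z=\left(b+\frac ca\right)y+\left(e_z-\frac ca\,e_y\right).$$

The edge $x\to z$ has disappeared, yet no observed value has changed. So this experiment cannot establish the edge. Combining equations into an observationally equivalent system is a classical device in econometrics (Koopmans 1949). Moving a disturbance into a latent common cause is also familiar (see, e.g., Evans 2016).

Now take $n$ confounded variables, each a cause of all the later ones. Then $x_1$ occurs in every equation, so the equation of *any* free predecessor of $x_k$ can be used to eliminate $x_1$ from the equation of $x_k$. The edge $x_1\to x_k$ is therefore detectable only if $x_k$ is the first free variable. An experiment has at most one first free variable, so these edges require $n-1$ experiments. Finally, the opening experiment detects none of them if $x_1$ happens to be a variable it leaves free. Appendix A gives the complete proof.

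Linearity serves here only to compare two graphs and is not assumed of the true model. There is also no conflict with the identifiability of linear models from single-variable experiments (Eberhardt, Hoyer, and Scheines 2010), since different experiments may call for different substitutions.

A nonlinear mechanism, however, can select the substitution itself. Eberhardt (2013), adapting Hyttinen, Eberhardt, and Hoyer (2011), exhibits two faithful three-variable models whose entire distributions agree in all single-variable experiments. He conjectures that the same can happen for $n$ variables and all experiments on at most $n-2$ of them. Appendix B proves this, using continuous variables where his example uses binary ones. It is a supplement and is not needed for appendix A.

**3. Direct Causes.** Woodward (2003) characterizes a direct cause by what happens to its effect when all the other variables are controlled. Under faithfulness, the $n$ experiments that each leave one variable free reveal all the direct causes among the observed variables, so the bound of $n$ is exact. The substitution explains why so much control can be needed. A single free intermediary may carry enough information, together with the unmeasured causes, to stand in for the direct cause.

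## Appendix A

The *outcome* of an experiment is the list of conditional and unconditional independence relations among the observed variables. Markov and faithfulness are assumed in every experiment, so the outcome is the list of d-separations among those variables in the manipulated graph. A *procedure* chooses each experiment in light of the earlier outcomes and finally reports the graph among the observed variables. The outcomes of passive observation and of randomizing everything are supplied in advance and are not counted.

I use two textbook facts about an arbitrary directed acyclic graph.

**(F1)** If each variable is a function of its parents and its own error term, and the errors are independent, then d-separation implies conditional independence (Pearl 2000, theorems 1.2.4 and 1.4.1).

**(F2)** If each variable is a linear combination of its parents plus an independent standard normal error, then the converse holds for almost all edge coefficients (Spirtes et al. 2000, theorem 3.2, with the variables rescaled to have unit error variances).

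In particular, as there are finitely many experiments, every structure has a model that is faithful in all of them under standard normal randomization.

**Theorem:** Let $n\ge2$. Any procedure that is correct for all acyclic, Markov, and faithful models with $n$ observed variables must perform at least $n$ experiments on one such model. These include distinct experiments $E_1,\dots,E_n$ such that $E_k$ intervenes on at least $k-1$ variables. Moreover, there are two structures, differing among the observed variables, that have the same outcome in every experiment on at most $n-2$ variables.

**Proof:** Let $G$ have the edges $x_i\to x_j$ for all $i<j$ and an unobserved parent $u$ of all the $x_j$. For $2\le k\le n$, let $G_k$ be $G$ without the edge $x_1\to x_k$. The *rank* of an experiment is the index of its first free variable.

*Claim: Only an experiment of rank $k$ can have different outcomes for $G$ and $G_k$.*

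Fix any other experiment. If it randomizes $x_k$, the two manipulated graphs coincide. Otherwise $x_k$ is free, and so is some $x_j$ with $j<k$. By (F2), take a faithful linear model of the manipulated $G$, with nonzero coefficients and errors $\varepsilon_i$. The equation of $x_j$ contains $x_1$ (on its left side if $j=1$). Solve it for $x_1$ and substitute in the equation of $x_k$. No value changes, but $x_k$ is now a function of $x_2,\dots,x_{k-1}$, $u$, $\varepsilon_j$, and $\varepsilon_k$. With the pair $(u,\varepsilon_j)$ as the unobserved variable, this is a model of the manipulated $G_k$.

By (F1), each d-separation among observed variables in the manipulated $G_k$ is thus an independence in the original model. By faithfulness, it is a d-separation in the manipulated $G$. Conversely, deleting an edge preserves d-separations. This proves the claim.

When $G$ is true, a correct procedure must therefore perform an experiment $E_k$ of each rank $k=2,\dots,n$. Otherwise it would see the same outcomes, make the same choices, and give the same answer when $G_k$ is true.

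The outcomes supplied in advance are the same for every numbering of $G$, namely, no independences and all independences. So the procedure's first experiment $E_1$ does not depend on the numbering, and we may number the variables so that it leaves $x_1$ free. Then $E_1,\dots,E_n$ have distinct ranks, and $E_k$ intervenes on $x_1,\dots,x_{k-1}$. The last assertion is the claim for $k=n$. QED

## Appendix B

Keep $G$, $G_k$, and rank as above. Each observed variable is now a pair of real numbers $X_j=(x_j,t_j)$, a *value* and a *tag*. Randomizing $X_j$ draws both coordinates as independent standard normals. Faithfulness refers here to the independence relations among the observed variables.

**Proposition:** There are models $M$ of $G$ and $M_k$ of $G_k$, for $2\le k\le n$, all faithful in every experiment, such that $M$ and $M_k$ have the same observed distribution in every experiment whose rank is not $k$.

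**Proof:** The unobserved variable is a vector $(u,\varepsilon_1,\dots,\varepsilon_n,t)$ of independent standard normals. Put $e_j=c_ju+\varepsilon_j$. In $M$, a free $X_j$ is given by

$$t_j=t,\qquad x_j=\sum_{i<j}a_{ji}x_i+e_j,$$

with nonzero coefficients to be chosen below. The model $M_k$ differs only in the equation of $x_k$, where $x_1$ is replaced by

$$\hat x_1=\frac{1}{a_{j1}}\Bigl(x_j-\sum_{1<i<j}a_{ji}x_i-e_j\Bigr).$$

Here $j$ is the least index with $1<j<k$ and $t_j=t$. If there is no such index, put $\hat x_1=e_1$. This rule does not consult $X_1$, so $M_k$ is a model of $G_k$. All the models are Markov by (F1).

*Agreement.* With probability one, the variables with tag $t$ are exactly the free ones. Suppose the rank is not $k$. If $X_k$ is randomized, the altered equation is not used. If $X_k$ is free, so is an earlier variable. The rule then solves an equation that is in force, and $\hat x_1=x_1$. In both cases the observed variables of $M$ and $M_k$ agree almost surely.

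*Faithfulness.* In a fixed experiment, the values are almost surely fixed linear functions of $u$, the $\varepsilon_j$, and the randomized values. They are therefore jointly independent of the tags. Hence, for a set $C$ of indices, independence of $X_p$ and $X_q$ given $X_C$ implies independence of $x_p$ and $x_q$ given $x_C$. It thus suffices to make the values faithful.

For $M$, (F2) does this for almost all coefficients. For $M_k$ in an experiment whose rank is not $k$, the distribution and the d-separations are those of $M$, by the agreement just proved and the claim in appendix A.

In an experiment of rank $k$, the values in $M_k$ follow the linear model of the manipulated $G_k$, with the extra term $a_{k1}e_1$ in the equation of $x_k$. Their covariance matrix is polynomial in the coefficients, and it is positive definite because each value has its own independent noise. So $x_p$ and $x_q$ are independent given $x_C$ exactly when the minor with rows $\{p\}\cup C$ and columns $\{q\}\cup C$ vanishes. If $X_p$ and $X_q$ are d-connected given $X_C$, this minor is a nonzero polynomial, as setting $a_{k1}=0$ and applying (F2) shows. It therefore vanishes only on a null set.

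Only finitely many null sets have been excluded. Choose the coefficients outside their union. QED

The pair $M$, $M_n$ establishes Eberhardt's conjecture. Furthermore, if passive observation is counted as an experiment, the counting argument of appendix A applies with $M$ and $M_k$ in place of $G$ and $G_k$. With that convention, the bounds on the number and size of the experiments hold even for a procedure that sees the entire distribution in each experiment.
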